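# Random pivoting is subexponential for potentials, flows and totally unimodular programs with a small objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a totally unimodular linear program in $n$ variables, with a polynomially bounded integer objective and arbitrary real right-hand sides. Degeneracy, if present, is resolved by perturbation. We prove that the simplex method with uniformly random improving pivots (Random-Edge) ends after $\exp(n^{4/5+o(1)})$ pivots in expectation. For potential and flow problems with $m$ inequalities the bound is $\exp(m^{1/2+o(1)})$. The same bounds hold for every rule that gives each improving pivot at least inverse polynomial probability. For this class of rules the exponent $1/2$ is optimal.

## 1. INTRODUCTION.

A) The subject of this paper is the problem

$$\text{maximize } L(t)=\sum_{i=1}^n c_it_i\quad\text{subject to}\quad a_e\cdot t\le q_e,\quad e=1,\dots,m. \tag{P}$$

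The matrix with rows $a_e$ is totally unimodular, $m\ge2$, and the $q_e$ are real. The vector $c\neq0$ is integral, and $W=\sum|c_i|$. We assume that the feasible polyhedron $Z$ has a vertex and that $L$ is bounded above on $Z$.

Two special cases will be called *network problems*.

a) *Potential problems.* The inequalities are $t_j-t_i\le q_{ij}$, one for each arc of a digraph on $\{0,\dots,n\}$, with $t_0=0$.

b) *Flow problems.* These are minimum cost flow problems on a connected network, with integer costs and real supplies and capacities. The variables are the flows outside a fixed spanning tree, and the inequalities are the bounds on the arcs. Here $W$ denotes the sum of the absolute costs.

We call (P) *regular* if exactly $n$ inequalities are tight at each vertex. A *pivot* releases one of them and follows the resulting edge until another becomes tight. All pivots and paths below increase $L$.

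B) The paper [1] treats potential problems. It splits the nodes into sets $A$ and $B$ by the signs of the $c_i$, and moves among the $(A,B)$-minimax vertices. Its algorithm is the simplex method for a potential problem with arcs in $B\times A$, and any improving arc of the current tree may be released. A perturbation into regular vertices shows that some sequence of choices terminates. Circling is left aside as improbable, and the number of steps is not estimated.

We ask what chance actually guarantees for such an algorithm. Fix a constant $\alpha$. A pivot rule is *noisy* if at each step, whatever the past, every improving pivot has probability at least $m^{-\alpha}$. The uniform choice, known as Random-Edge, is noisy. So is an arbitrary rule that is overruled at each step, with a fixed positive probability, by a uniform choice.

**THEOREM 1.** *On a regular problem (P), from any vertex, every noisy rule makes at most*
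$$\exp O\big((n\log mW)^{4/5}\log m\big)$$
*pivots in expectation. For potential problems, $4/5$ can be replaced by $2/3$.*

**THEOREM 2.** *On a regular network problem, from any vertex, every noisy rule makes at most*
$$\exp O\big(\sqrt{m\log mW}\,\log m\big)$$
*pivots in expectation.*

**THEOREM 3.** *There is an $\varepsilon>0$ with the following property. For infinitely many $m$ there are a regular potential problem with $m$ inequalities and $W\le m^{O(1)}$, a starting vertex, and a deterministic rule with memory which, when overruled with probability $\varepsilon$ at each step, makes $2^{\Omega(\sqrt m)}$ pivots with probability at least $1/2$. The same holds for flow problems.*

Thus the worst case of noisy pivoting on regular network problems with polynomially bounded $W$ is $\exp(m^{1/2+o(1)})$.

REMARKS.

1) The constants in Theorems 1 and 2 depend only on $\alpha$. After redundant inequalities are deleted, $m\le n^2+n$ (Heller [11]). For polynomially bounded $W$, the bounds of Theorem 1 then read $\exp(n^{4/5+o(1)})$ and $\exp(n^{2/3+o(1)})$.

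2) The bounds do not depend on $q$. If (P) is not regular, replace $q$ by $q+\delta x$, where $x$ vanishes on the starting basis and is positive and generic elsewhere, and $\delta$ is small. The theorems then bound all pivots of the original problem, degenerate ones included, when ties are broken by this perturbation. This covers the lexicographic rule, and the algorithm of [1] with random choices and perturbed ties.

C) Little has been proved from above about Random-Edge. It takes $O(V/\sqrt n)$ steps on a simple $n$-polytope with $V$ vertices [9], $O(1.80^n)$ on combinatorial cubes [10], and $O(n^2)$ on Klee–Minty cubes [8]. It is polynomial on shortest path problems [7]. Estimates of the kind in [13] depend on the ratio between the largest and smallest positive slacks, which is unbounded here. On general linear programs Random-Edge can need $\exp(m^{1/4-o(1)})$ steps [6].

Specially designed rules do better. Some are polynomial for networks [15] or for totally unimodular programs [4, 5], and Random-Facet is subexponential in general [12]. For Random-Edge we know of no earlier bound $2^{o(n)}$ for the classes considered here.

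The proof rests on one observation. A very long path has two consecutive time scales on which almost the same inequalities are in use. Its progress on the longer scale therefore comes from a direction that disturbs few of them. A few lucky pivots suffice to profit from such a direction, and a noisy rule cannot miss this chance too often.

## 2. ELEMENTARY VECTORS.

A) Write $s_e(t)=q_e-a_e\cdot t$ for the slacks. An *elementary vector* is a nonzero $g\in\{0,\pm1\}^n$ orthogonal to $n-1$ independent rows. By total unimodularity, every edge of $Z$ has an elementary direction, and $a_e\cdot g\in\{0,\pm1\}$ for all $e$. We say that $e$ is *opened*, *neutral* or *closed* for $g$ according as $a_e\cdot g$ is $-1$, $0$ or $1$.

The number $L(g)$ is an integer of absolute value at most $W$. A pivot of length $\lambda$ therefore raises $L$ by at least $\lambda$ and changes each slack by at most $\lambda$. Hence, if $y$ follows $x$ on a path,
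$$|s_e(y)-s_e(x)|\le L(y)-L(x)\quad\text{for all } e. \tag{1}$$

We use conformal decomposition [17]: every $z\in\mathbb R^n$ is a sum of at most $n$ terms $\sigma_ig_i$, with $\sigma_i>0$ and $g_i$ elementary, such that each nonzero $a_e\cdot g_i$ has the sign of $a_e\cdot z$.

Apply this to $z=y-x$, where $x,y\in Z$ and $L(y)>L(x)$. Some term contributes at least $L(z)/n$, so its coefficient is at least
$$\sigma=\frac{L(y)-L(x)}{nW}. \tag{2}$$
For the vector $g$ of that term,
$$L(g)>0,\qquad x+\sigma g\in Z,\qquad s_e(y)\ge\sigma\ \text{ for every } e \text{ opened by } g. \tag{3}$$

B) A *scale* is an interval $[2^i,2^{i+1})$, $i\in\mathbb Z$. Let $\omega$ be the number of scales that contain a difference between the values of $L$ at two vertices. We may assume $\omega\ge1$. The next lemma is a form of one due to Goemans (see [16]).

**LEMMA 1.** $\omega=O(m\log mW)$.

*Proof.* The value of $L$ at a vertex is $\sum z_eq_e$, where the multipliers $z_e$ are integers with $|z_e|\le W$. We can select $h=\lceil\omega/2\rceil$ positive differences, each more than twice the preceding one. Their $2^h$ subset sums are distinct. Each is a combination of the $q_e$ with integer coefficients of absolute value at most $2Wh$. So $2^h\le(4Wh+1)^m$, which gives the claim. ∎

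## 3. SHORT WAYS OUT OF A VERTEX.

An improving direction need not be an edge. We show that a few pivots can nevertheless obtain a gain equal to its length. Guiding pivots by such a direction is an idea of [14], where ties in the ratio test may be broken at will. Here the ratio test leaves no choice.

**PROPOSITION 1.** *Let (P) be regular. Let $x$ be a vertex, $g$ an elementary vector with $L(g)>0$, and $\sigma>0$ with $x+\sigma g\in Z$. Then some path of at most $D$ pivots from $x$ raises $L$ by at least $\sigma$, where:*

*I) if $g$ opens at most $k$ inequalities tight at $x$, then $D=4k^4$, and $D=k^2$ for potential problems;*

*II) if (P) is a network problem and $g$ opens at most $k$ inequalities with $s_e(x)\le\sigma$, then $D=O(k\log 2k)$.*

*Proof.* A) We release only inequalities opened by $g$, and we stop as soon as $L$ has risen by $\sigma$.

A closed inequality has slack at least $\sigma$ at $x$. So by (1), before we stop, every tight inequality is opened or neutral. Also by (1), every tight opened inequality is *short*, meaning that $s_e(x)\le\sigma$.

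Let $h$ be the current number of tight opened inequalities. It never increases, and it drops when a neutral inequality becomes tight. It stays positive, because the tight rows form a basis and $g\ne0$. For I) it is thus enough to make a non-opened inequality tight within $4h^3$ pivots, or within $h$ pivots for potentials.

B) *The general case.* We follow a randomly placed line through the normal cones, in the manner of [4].

Let $F$ be the face on which the currently tight neutral inequalities stay tight. Use the other $h$ tight slacks as coordinates $s\in\mathbb R^h$ on $F$. In these coordinates:

- $g$ is the all-ones vector $\mathbf 1$;
- $L$ has a gradient $\gamma$ with $\gamma\cdot\mathbf 1>0$;
- each slack has a gradient $b_e\in\{0,\pm1\}^h$;
- each edge direction $r$ of $F$ lies in $\{0,\pm1\}^h$ and satisfies $|b_e\cdot r|\le1$.

Let $\Gamma>0$ be the maximum of $|\gamma\cdot r|$ over these edge directions.

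A vertex $y$ of $F$ has $h$ tight inequalities besides those defining $F$. Their gradients generate a cone $N_y$, which consists of the $w$ such that $y$ minimizes $w\cdot s$ on $F$. These cones have disjoint interiors. In the expansion $w=\sum\mu_eb_e$ we have $\mu_e=w\cdot r_e$, where $r_e$ is the direction that releases $e$. Call $y$ *open* if all these $h$ inequalities are opened, that is, $b_e\cdot\mathbf 1=1$.

Take $u$ uniformly in $(0,1)^h$, and put $w(\lambda)=u-\lambda\gamma$ for $\lambda\ge0$. This ray starts in the cone of the current vertex. Almost surely it leaves cones only through the relative interiors of their facets. When $\mu_e$ decreases to zero we have $\gamma\cdot r_e>0$. The edge $r_e$ is then improving, hence bounded, and the ray enters the cone of its other end. So each crossing is a pivot.

If $w(\lambda)\in N_y$ with $y$ open, then $\sum\mu_e=w(\lambda)\cdot\mathbf 1\le h$. For every edge direction $r$ it follows that
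$$\lambda|\gamma\cdot r|\le|u\cdot r|+|w(\lambda)\cdot r|\le2h .$$
The ray therefore reaches a vertex that is not open by the time $\lambda=2h/\Gamma$. Let $\xi$ be the number of pivots until then.

Fix $\lambda$, so that $w(\lambda)$ is uniform in a unit cube $Q$. Let $Q_\eta$ be the part of $Q$ within distance $\eta$ of its boundary. Its volume is at most $2h\eta$. The slab $\{w\in N_y:\mu_e<\eta\}$ equals $N_y\setminus(N_y+\eta b_e)$, so it meets $Q$ in volume
$$\operatorname{vol}(N_y\cap Q)-\operatorname{vol}\big(N_y\cap(Q-\eta b_e)\big)\le\operatorname{vol}(N_y\cap Q_\eta).$$
Summing over $e$ and $y$, we find that $w(\lambda)$ lies in some slab with probability at most $2h^2\eta$.

Multipliers vary at speed at most $\Gamma$. For fixed generic $u$ and small $\eta$, the ray thus spends time at least $\eta/\Gamma$ in a slab just before each crossing. Fatou's lemma gives
$$\mathbb E\,\xi\le\frac{\Gamma}{\eta}\cdot\frac{2h}{\Gamma}\cdot2h^2\eta=4h^3 .$$
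Some $u$ therefore gives the required pivots.

C) *Potentials, case I).* Regard potentials modulo constants, putting $c_0=-\sum_{i\ge1}c_i$. Then $g=1_U$ for a set $U$ of nodes, and the opened arcs are those leaving $U$.

The tight arcs form a spanning tree. Call the components formed by its neutral arcs *blocks*. Each block lies inside or outside $U$. For a block $K$, put $g_K=1_K$ in the first case and $g_K=-1_K$ in the second. Since $\sum_Kg_K=2g$ modulo constants, some block $K$ is *profitable*: $L(g_K)>0$.

The vector $g_K$ opens the tree arcs joining $K$ to other blocks and is neutral on the other tree arcs. So it is the sum of the edge directions that release the former, and one of these improves $L$. Pivot along it.

Relative to $K$, nodes move only downward if $K\subseteq U$, and only upward otherwise. Consequently:

(∗) *no arc opened by $g$ with an end in $K$ loses slack.*

Repeat with the same block, much as one lowers the degree of a node in Balinski's method [2]. While only opened arcs enter, (∗) shows that each pivot lowers the number of tree arcs joining $K$ to other blocks. This number is at most $h$ and cannot reach zero. This completes I).

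D) *Potentials, case II).* Let the *degree* of a block be the number of short opened arcs with an end in it. Degrees lie between $1$ and $k$, and their sum is at most $2k$. Blocks change only by merging with blocks on the same side of $U$. Hence the number $p\le k+1$ of profitable blocks never increases.

Work in phases. At the start of a phase, choose a profitable block of least degree $\delta$, so that $\delta\le2k/p$. Pivot as in C) at the block containing it, for as long as that block is profitable and has degree at most $2\delta$. By (∗), no arc is released twice in a phase. So the phase has at most $2\delta$ pivots.

If the phase ends because the block is no longer profitable, then $p$ has dropped. Such phases use at most $\sum_{p\le k+1}4k/p$ pivots in all.

If it ends because the degree has more than doubled, charge two pivots to each of the $\delta$ arc ends in the chosen block. There are at most $2k$ ends, and each is charged in at most $\log_2k$ phases.

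The last phase has at most $k$ pivots. The total is $O(k\log2k)$.

E) *Flows, case II).* Here $g$ is an oriented cycle of the network. Write $v^+$ for the successor of a node $v$ on it. The arcs strictly between their bounds form a spanning tree. As in [3], we arrange that an arc inserted in this tree never leaves it before we stop.

The reduced gains of the cycle arcs, taken in the direction of $g$, sum to $L(g)>0$. Let $\beta>0$ be their mean. We can write the gain of $vv^+$ as $\pi(v)-\pi(v^+)+\beta$, for a function $\pi$ on the nodes of the cycle. If $vv^+$ is in the tree, its gain is zero and $\pi(v^+)=\pi(v)+\beta$.

At each step choose $v$ maximizing $\pi$. The arc $vv^+$ has positive gain, so it is outside the tree, and we insert it. We maintain the following property.

(∗∗) *If $ww^+$ has been inserted, then $\pi\le\pi(w)$ at all cycle nodes on the $w$-side of this arc in the tree.*

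Since $\pi(v)\ge\pi(w^+)>\pi(w)$, the node $v$ lies on the $w^+$-side of every inserted arc. The pivot returns flow along the tree path from $v^+$ to $v$, so it traverses inserted arcs only forward. Such an arc could leave the tree only at a closed bound, and then we stop.

Otherwise, the leaving arc splits the tree into parts $T\ni v$ and $T^+\ni v^+$. The new $\pi$ is obtained by adding a constant on $T^+$, so that $\pi(v^+)=\pi(v)+\beta$. Property (∗∗) holds for the new arc by the choice of $v$. For an older arc $ww^+$ there are three cases.

- It is off the path. Its $w$-side is unchanged, and $\pi$ shifts uniformly there.
- It is on the path, in $T$. Its $w$-side loses $T^+$, and $\pi$ is unchanged on the rest.
- It is on the path, in $T^+$. Its $w$-side contains $v^+$, shifts uniformly, and gains $T$. On $T$ the new values satisfy $\pi\le\pi(v)<\pi(v^+)\le\pi(w)$.

So (∗∗) persists. Each short inequality is released at most once, and there are at most $k$ pivots. ∎

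## 4. THE NUMBER OF PIVOTS.

Fix a positive integer $k$, one of the cases I) and II), and the corresponding integer $D$ of Proposition 1.

A) Let $x,y$ be vertices with $L(x)<L(y)$. We say that $x$ is *quick for $y$* if some path of at most $D$ pivots from $x$ raises $L$ by at least the number $\sigma$ in (2). Put
$$S_0=\lceil D\,m^{\alpha D}\,nW\omega\rceil,\qquad S=2(m+1)S_0 .$$
A path is *ordinary* if, for every vertex $y$ of $Z$, it contains at most $S$ vertices that are quick for $y$.

**LEMMA 2.** *The path of a noisy rule is ordinary with probability at least $1/2$.*

*Proof.* Fix $y$, and fix a witnessing path for each vertex quick for $y$. Start a trial whenever the rule is at such a vertex and no trial is running. The trial succeeds if the rule follows the witnessing path to its end, and fails at the first deviation. It lasts at most $D$ pivots and succeeds with conditional probability at least $m^{-\alpha D}$.

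A success multiplies the gap to $L(y)$ by at most $1-1/(nW)$. So at most $nW$ successful trials begin with a gap in any one scale, and there are at most $nW\omega$ successes in all.

It follows that, after any history, the expected number of remaining visits to vertices quick for $y$ is at most $S_0$. Applying Markov's inequality $m+1$ times, we see that more than $S$ visits occur with probability at most $2^{-m-1}$. There are at most $2^m$ choices of $y$. ∎

B) The rest of the argument is deterministic. Put $R=16nW\omega$, and
$$J=\lfloor16\,n\ln m/k\rfloor+1\ \text{ in case I)},\qquad J=\lfloor m/k\rfloor+1\ \text{ in case II)}.$$

**PROPOSITION 2.** *An ordinary path has fewer than $4SR^J$ vertices.*

*Proof.* For a segment $Y$ of consecutive vertices of the path, let $\ell(Y)$ be the increase of $L$ along it. Call $e$ *active* in $Y$ if $s_e\le\ell(Y)$ at some vertex of $Y$. An inequality active in a subsegment of $Y$ is active in $Y$.

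Let $p_e(Y)$ be the fraction of the vertices of $Y$ at which $e$ is tight, and put
$$H(Y)=\sum_e\varphi(p_e(Y)),\qquad\varphi(p)=p\ln(1/p),\quad\varphi(0)=0 .$$
Since $\sum_ep_e(Y)=n$, we have $0\le H(Y)\le n\ln m$.

Suppose that $|Y|$ is a multiple of $4SR$, and cut $Y$ into $R$ consecutive pieces with equally many vertices. We claim that some piece $Y'$ satisfies:

- in case I), $H(Y')\le H(Y)-k/16$;
- in case II), $Y'$ has at least $k$ fewer active inequalities than $Y$.

Starting from a segment of $4SR^J$ vertices, we could apply this claim $J$ times, which is impossible. So it suffices to prove the claim.

Call a piece $Y'$ of the second half of $Y$ *good* if $L$ increases by more than $2nW\ell(Y')$ between the end of the first half and the beginning of $Y'$. Among the pieces of the second half whose values of $\ell$ lie in a given scale, all but the first $4nW$ are good. So at least $R/2-4nW\omega=R/4$ pieces are good.

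Let $Y'$ be good, with first vertex $y$. The path is ordinary, so at least $|Y|/2-S\ge|Y|/4$ vertices $x$ of the first half are not quick for $y$. For such an $x$, take $\sigma$ and $g$ from (2) and (3). Then
$$2\ell(Y')<\sigma\le\ell(Y).$$
By (3) and (1), every inequality opened by $g$ has slack at least $\sigma-\ell(Y')>\ell(Y')$ throughout $Y'$. It is therefore inactive in $Y'$.

In case II), since $x$ is not quick, Proposition 1 shows that $g$ opens more than $k$ inequalities with $s_e(x)\le\sigma$. They are active in $Y$ and inactive in $Y'$, as claimed.

In case I), it shows that more than $k$ inequalities are tight at $x$ and nowhere tight in $Y'$. This holds for at least a quarter of the pieces and, for each of them, at least a quarter of the vertices of $Y$. Let $z_e$ be the fraction of the pieces in which $e$ is nowhere tight, and write $p_e=p_e(Y)$. Counting triples $(e,x,Y')$ gives
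$$\sum_ep_ez_e\ge k/16 .$$
If $p_e>0$, apply Jensen's inequality to the pieces in which $e$ is somewhere tight. The mean of $\varphi(p_e(Y'))$ over all $R$ pieces is then at most
$$(1-z_e)\,\varphi\!\left(\frac{p_e}{1-z_e}\right)=\varphi(p_e)+p_e\ln(1-z_e)\le\varphi(p_e)-p_ez_e .$$
Summing over $e$, the mean of $H(Y')$ is at most $H(Y)-k/16$. This proves the claim. ∎

C) *Proof of Theorems 1 and 2.* By Lemma 2 and Proposition 2, after any history the rule ends within $4SR^J$ further pivots with probability at least $1/2$. The expected number $E$ of pivots is thus at most $8SR^J$. With $\Lambda=\log mW$, Lemma 1 gives
$$\log E=O(D\log m+J\Lambda).$$

We may assume $\Lambda\le n$. Otherwise all the stated bounds follow from the fact that $Z$ has at most $m^n$ vertices.

In case I),
$$\log E=O\big((D+n\Lambda/k)\log m+\Lambda\big).$$
Take $k=\lceil(n\Lambda)^{1/5}\rceil$ when $D=4k^4$, and $k=\lceil(n\Lambda)^{1/3}\rceil$ when $D=k^2$. This proves Theorem 1.

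In case II),
$$\log E=O(k\log2k\,\log m+m\Lambda/k+\Lambda).$$
Taking $k=\lceil\sqrt{m\Lambda}/\log m\rceil$ proves Theorem 2. ∎

## 5. A SLOW NOISY RULE.

We now prove Theorem 3. The example is a binary counter in which the effect of a random pivot can be undone by further improving pivots.

A) *The problem.* Let $d$ be a large integer. Join node $0$ to a node $z$ by three internally disjoint chains $\Pi_0,\Pi_1,\Pi_2$. Each chain has $d+2$ links: one of each *level* $0,1,\dots,d$, and one *spring*.

The *tension* of a link $e=(u,v)$ is $\tau_e=t_v-t_u+o_e$. The offset $o_e$ is $a/3$ on level $0$ of $\Pi_a$, and zero on the other links. So the tensions along $\Pi_a$ sum to $t_z+a/3$.

Put $\ell_j=2^{j-1}d$. Each link has a set of integer *marks*:

- on level $0$, the integers in $[-5d,5d]$;
- on level $j\ge1$, the integers within distance $d$ of $-\ell_j$, $0$ or $\ell_j$;
- on a spring, the integers in $[-d,d]$.

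Let $\nu=\Theta(d^2)$ be the total number of marks. For each mark $\mu$ of each link $e=(u,v)$, add a node $w$ and the inequalities
$$t_w\le t_v,\qquad t_w\le t_u+\mu-o_e .$$
Both can be tight only if $\tau_e=\mu$. Impose also $|\tau_e|\le4^d$. These last bounds will not be reached during the run we describe.

Let $C_e=2(d-j)$ on level $j$ and $C_e=6d$ on springs. Up to an additive constant, the objective is
$$L=(\nu+1)L_0+\sum_wt_w,\qquad L_0=(10d+1)\,t_z-\sum_eC_e\tau_e .$$
This is a potential problem with $m=\Theta(d^2)$ and $W=O(d^4)$, and $L$ is bounded above.

Call a link *held* if its tension is a mark or $\pm4^d$, and *loose* otherwise. At a vertex, the held links connect all nodes of the chains. Because of the offsets, two chains cannot both be entirely held. So one chain is *rigid*, with all its links held, and each of the other two has exactly one loose link. The tight arcs form a tree, and the problem is regular.

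Releasing the only tight arc at a node $w$ decreases $L$. Releasing one of two tight arcs at $w$ moves a held link $e$ off its mark, upward or downward. There are two kinds of such moves.

- *Global.* The link $e$ is in the rigid chain. It moves together with $t_z$ and the two loose links $f,f'$. Moving upward changes $L_0$ at the rate $10d+1-C_e-C_f-C_{f'}$.
- *Local.* The link $e$ is in a chain with loose link $f$, and the two move in opposite directions. Raising $e$ changes $L_0$ at the rate $C_f-C_e$.

The move ends when a moving link reaches a mark or a bound. These rates are nonzero integers, while $\sum t_w$ changes at rate at most $\nu$. So the rates of $L_0$ decide what improves. A global pivot goes upward if at most one spring moves, and downward otherwise. A local pivot lowers the link with the larger $C_e$.

B) *Corrections.* Call a link *surrounded* if every integer within distance $1$ of its tension is a mark. A pivot that moves a surrounded link has length at most $1$.

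When all links are surrounded, the released link always becomes loose. A global pivot then has length $1/3$, and successive global pivots in one direction make the three chains rigid in turn.

A vertex is *normal* if both loose links are of level $0$. An *idle* pivot is an upward global pivot that releases a link of level $0$.

**LEMMA 3.** *As long as all links are surrounded, each of the following takes $O(1)$ pivots:*

*1) reaching a normal vertex;*

*2) passing from a normal vertex to another at which a prescribed link, not of level $0$, has changed by a prescribed amount $\pm1$, all other links not of level $0$ being unchanged.*

*Proof.* 1) In each chain whose spring is loose, raise level $0$ by a local pivot. Then make two idle pivots.

2) Idle pivots preserve normality and let us choose the rigid chain.

To raise $e$, make its chain rigid, release $e$ upward, and make two idle pivots.

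To lower a spring, make another chain rigid. Then make two local pivots in the chain of the spring: release the spring downward, and release level $0$ upward.

To lower a link $e$ of level $j\ge1$, make its chain rigid. Make the springs of the other two chains loose by lowering them locally. Now make three downward global pivots. The first releases $e$, and the next two release the spring of whichever chain is rigid. Two springs move in each, so each is improving, and $e$ ends one unit lower. Return to a normal vertex by 1), and raise the two springs to their former values. ∎

C) *The rule.* We start at the normal vertex where $t_z=0$ and all links not of level $0$ have tension $0$. The rule keeps a *target* for each of these links, initially $0$. It performs three kinds of task.

*Repair.* Reach a normal vertex. Then bring the links to their targets by the unit corrections of Lemma 3.

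*Fill.* Make idle pivots until level $0$ of $\Pi_0$ has tension at least $2d$.

*Carry from level $j$ in a given chain.* Raise the target of level $j+1$ by $\ell_{j+1}$. If $j\ge1$, lower the target of level $j$ by the same amount. Then repeat the following until level $j+1$ reaches its target, and finish with a repair.

- If one of these two links is loose, release the other, so that level $j$ falls and level $j+1$ rises. We call this pivot a *transfer*.
- If neither is loose, release level $j+1$ in its improving direction. This makes it loose, provided the other links are surrounded.

The targets will always be marks, so no pivot jumps over one.

Call a step at which the rule is overruled an *accident*. After an accident, a repair starts afresh, a fill makes a repair and resumes, and a carry continues with the same instructions.

Round $i$, for $1\le i<2^{d-1}$, consists of:

1) a fill;

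2) a carry from level $0$ in each chain;

3) a carry from level $j$ in each chain, where $2^{j-1}$ is the largest power of $2$ dividing $i$.

Under this schedule the target of a level $j\ge1$ runs cyclically through $0,\ell_j,-\ell_j$.

**LEMMA 4.** *There is an absolute constant $\kappa$ with the following property. Let a round begin at a normal vertex, with all targets met and with the tensions of level $0$ in $[0,2d]$. As long as the number $f$ of accidents in the round satisfies $f+1\le d/\kappa$, the instructions can be executed and the round has used at most $\kappa d$ pivots. If it ends within this allowance, the initial conditions hold again.*

*Proof.* Call the idle pivots of the fill and the transfers of the current carry *main* pivots, and all others *minor*. We assume inductively that all links, except the two being carried, have so far been surrounded. Every minor pivot moves such a link, so its length is at most $1$.

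A minor pivot outside a completed unit correction is an accident, or loosens a link in a carry, or belongs to a normalization or an interrupted correction. There are $O(f+1)$ such pivots.

Only these pivots create deviations from the targets. Indeed, the idle pivots of the fill move only level $0$. Transfers preserve the sum of the two carried tensions, and the upper link ends on target. Each completed correction removes one unit of deviation. Hence there are $O(f+1)$ minor pivots in all.

It follows that every link not of level $0$, when it is not being carried, is within $O(f+1)$ of its target. Up to errors $O(f+1)$, the tensions of level $0$ rise to $2d$ in the fill and fall to $d$ in their carry. For $\kappa$ large, all these errors are less than $d/2$. This continues the induction and restores the initial conditions at the end of the round.

Finally, the fill has $O(d)$ idle pivots. Each transfer brings one of the two carried links to its next mark in a fixed direction. These links have $O(d)$ marks, and a minor pivot sets each of them back by at most one unit. So there are $O(d)$ transfers. ∎

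D) *Proof of Theorem 3.* Accidents occur independently with probability $\varepsilon$. By Lemma 4, a round exceeds its allowance only if more than $d/\kappa-1$ of its first $\kappa d+1$ pivots are accidents. If that happens, let the rule continue arbitrarily. For $d\ge2\kappa$ and a small enough constant $\varepsilon$, the probability of this event is at most
$$2^{\kappa d+1}\varepsilon^{\,d/\kappa-1}\le4^{-d}.$$
So with probability at least $1/2$, all $2^{d-1}-1=2^{\Omega(\sqrt m)}$ rounds are completed.

The graph of the inequalities is planar. Its feasible slack vectors are therefore the nonnegative flows, with suitable supplies, in the dual graph. Expressing $L$ by the slacks on a spanning tree gives integer costs of polynomial size. The same polyhedron and objective thus also form a flow problem. ∎

CONCLUDING REMARK. Two questions are not settled here. The rule of Theorem 3 is built for its instance, so we have not shown that the exponent $1/2$ is attained by Random-Edge itself when $W$ is polynomial. Also, Theorems 1 and 2 give nothing when $W$ is exponential in $n$. The proof needs progress in $L$ to control the movement of the slacks, through (1) and (2), and we do not know whether that restriction can be removed.

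## REFERENCES

[1] The source paper, on $(A,B)$-minimax points and an algorithm for the restricted potential problem, Universidad Nacional del Sur, Bahía Blanca, received December 1972.

[2] M. L. Balinski, *The Hirsch conjecture for dual transportation polyhedra*, Math. Oper. Res. 9 (1984).

[3] S. Borgwardt, J. A. De Loera, E. Finhold, *The diameters of network-flow polytopes satisfy the Hirsch conjecture*, arXiv:1603.00325.

[4] D. Dadush, N. Hähnle, *On the shadow simplex method for curved polyhedra*, Discrete Comput. Geom. 56 (2016).

[5] M. Dyer, A. Frieze, *Random walks, totally unimodular matrices, and a randomised dual simplex algorithm*, Math. Programming 64 (1994).

[6] O. Friedmann, T. D. Hansen, U. Zwick, *Subexponential lower bounds for randomized pivoting rules for the simplex algorithm*, STOC 2011.

[7] O. Friedmann, T. D. Hansen, U. Zwick, *Random-Facet and Random-Bland require subexponential time even for shortest paths*, arXiv:1410.7530.

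[8] B. Gärtner, M. Henk, G. M. Ziegler, *Randomized simplex algorithms on Klee–Minty cubes*, Combinatorica 18 (1998).

[9] B. Gärtner, V. Kaibel, *Two new bounds for the Random-Edge simplex algorithm*, arXiv:math/0502025.

[10] T. D. Hansen, M. Paterson, U. Zwick, *Improved upper bounds for Random-Edge and Random-Jump on abstract cubes*, SODA 2014.

[11] I. Heller, *On linear systems with integral valued solutions*, Pacific J. Math. 7 (1957).

[12] G. Kalai, *A subexponential randomized simplex algorithm*, STOC 1992; J. Matoušek, M. Sharir, E. Welzl, *A subexponential bound for linear programming*, Algorithmica 16 (1996).

[13] T. Kitahara, S. Mizuno, *A bound for the number of different basic solutions generated by the simplex method*, Math. Programming 137 (2013).

[14] K. Kukharenko, L. Sanità, *On the number of degenerate simplex pivots*, arXiv:2311.15799.

[15] J. B. Orlin, S. A. Plotkin, É. Tardos, *Polynomial dual network simplex algorithms*, Math. Programming 60 (1993).

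[16] T. Radzik, *Newton's method for fractional combinatorial optimization*, FOCS 1992.

[17] R. T. Rockafellar, *The elementary vectors of a subspace of $R^N$*, in Combinatorial Mathematics and its Applications, Univ. of North Carolina Press, 1969.
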